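\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\DX}{\mathbb{D}_{\mathcal{X}}}
\newcommand{\DY}{\mathbb{D}_{\mathcal{Y}}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dmin}{\delta_{\min}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\title{The Union-Ball Theorem for Conditional Risk Minimization:\\ A Short Proof by Eliminating the Covariate}
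\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
Worst-case conditional risk over an optimal transport ball of joint distributions equals worst-case unconditional risk over an explicit union of balls of outcome distributions. Xie and Li proved this by describing the attainable conditional distributions exactly, as a union of closed and open balls, and then establishing density in three cases. We give a proof of about one page that needs neither the exact description nor any distinction among the balls. Once the covariate is replaced by the indicator of the conditioning event, the whole union is described by one linear budget constraint. Unless the radius is minimal, mixing with one fixed distribution makes every member of the union attainable. At the minimal radius every member is already attainable. The proof covers general transport costs, two-sided mass constraints and all OT-continuous risk functionals. It makes explicit one geometric identity that the original proof uses without stating it. This identity is automatic for powers of norms on convex domains, and the theorem is false without it.

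\section{Introduction}
When a decision $\alpha$ is taken after learning that a covariate $X$ lies in a region $\cN$, the risk of the loss $\ell(Y,\alpha)$ should be measured conditionally on that event. The data, however, form a sample $(\hx_i,\hy_i)_{i=1}^N$ from the joint distribution. Extending a model of \citet{N25}, \citet{XL25} study the robust problem
\begin{align}\label{joint}
\min_{\alpha\in\mathcal A}\ \sup_{\substack{\Q\in\mathbb B_{\delta_0}(\widehat{\mathbb P})\\ \Q(X\in\cN)\in\cN_\omega}}\rho_{\Q}\left[\ell(Y,\alpha)\mid X\in\cN\right],
\end{align}
where $\mathbb B_{\delta_0}(\widehat{\mathbb P})$ is an optimal transport (OT) ball around the empirical distribution, $\cN_\omega$ is an interval, and $\rho$ is a risk functional. Their main result, the first theorem of their Section~2.2, identifies \eqref{joint} with
\begin{align}\label{union}
\min_{\alpha\in\mathcal A}\ \sup_{\mu\in\cU}\rho_\mu\left[\ell(Y,\alpha)\right],
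\qquad
\cU=\bigcup_{(p,\delta)\in\mathcal V}\mathbb B_\delta\Big(\sum_{i=1}^Np_i\mathrm I_{\hy_i}\Big),
\end{align}
for an explicit polytope $\mathcal V$. Here $\mathrm I_y$ is the point mass at $y$. Their convex reformulations of \eqref{joint} all pass through this result.

The difficulty comes from the boundary. The region $\cN$ is closed, so mass can enter it by moving to the boundary, but must go beyond the boundary to leave it. The set $\K$ of conditional distributions attainable in \eqref{joint} can therefore be smaller than $\cU$. Xie and Li determine $\K$ exactly, by splitting $\mathcal V$ into a part that contributes closed balls and a part that contributes open balls. They then prove density separately for balls of positive radius, for balls of zero radius, and for the minimal value of $\delta_0$.

We avoid this classification by working before conditioning, where the problem is linear. We record only the sample from which mass comes, whether it ends in $\cN$, and its final outcome. The union $\cU$ then corresponds to a single budget constraint on the law of these three variables, and the covariate can be restored whenever that constraint has slack. One mixture creates slack for all of $\cU$ at once. At the minimal radius, where there is no slack, one inequality shows that no mass leaves $\cN$, so that none is needed.

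One point in the statement requires care. The polytope $\mathcal V$ is built from the cost of moving each sample to the boundary of $\cN$, and the original proof treats this as the least cost of reaching the other side. The two agree for powers of norms on convex domains, which include the covariate costs specified in the examples of \citet{XL25}. They need not agree under the printed assumptions alone. We therefore state their equality as condition \eqref{cross}. No generality is lost: for every configuration of covariates that violates \eqref{cross}, the printed conclusion fails for suitable outcomes and parameters (Proposition~\ref{prop:cross}). Remark~\ref{rem:general} gives the corrected formula for such configurations.

\subsection{Related Literature}
The union-ball theorem is due to \citet{XL25}, and we know of no other proof of its full statement. \citet[Proposition~1]{EM22} had shown that their partial mass transport model relaxes the joint model with prescribed conditioning mass. Two later results are close. \citet[Theorem~1]{LW26} describe the conditional ambiguity set exactly for several data sources. They retain the attainable costs of the mass outside $\cN$ as variables, so their statement does not include the passage to unattained infima required for \eqref{union}. Their subsequent reformulation assumes a Slater condition. \citet[Theorem~1]{YJL26} reduce a conditional chance constraint to a linear program, for metric costs and a radius strictly above the minimum. They already work with the distances to $\cN$ and to its complement, our $e_i$ below, and use slack to pay for approximate projections.

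Our tools are standard. Minimizing inside an expectation is the interchangeability principle, which underlies the short duality proof of \citet{ZYG22}; only its trivial finite case occurs here. Images of OT balls under maps are studied by \citet{ALCD22}. Our change of variables undoes the transformation of \citet{CC62}. Mixing with a strictly feasible point is a classical device of convex analysis; see \citet{CR26} for a related use of mixtures in OT duality. \citet{N25} use the fact that conditioning preserves convexity. Finally, Xie and Li themselves use a mixture for their balls of zero radius, and they observe that no mass leaves $\cN$ at the minimal radius. Our contribution is to show that these two ideas, applied before conditioning, make the rest of their analysis unnecessary.

\section{A Single Budget Constraint for Conditional Optimization}\label{sec:main}
\subsection{Preliminaries and the Existing Union-Ball Formulation}
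Let $\mathcal X$ and $\mathcal Y$ be Polish spaces. The costs $\DX$ and $\DY$ are finite, nonnegative, symmetric and continuous, and vanish exactly on the diagonal. No triangle inequality is assumed. The product $\mathcal X\times\mathcal Y$ carries the cost $\DX+\DY$. We write $\W(\mu,\mu')$ for the least expected cost of a coupling of $\mu$ and $\mu'$, and $\mathbb B_\delta(\mu')=\{\mu:\W(\mu,\mu')\le\delta\}$. A ball of negative radius is empty.

Throughout,
\[
\widehat{\mathbb P}=\frac1N\sum_{i=1}^N\mathrm I_{(\hx_i,\hy_i)},\quad
\cN=\{x\in\mathcal X:\DX(x,x_0)\le\gamma\},\quad
\cN_\omega=[\omega_1,\omega_2]\subset(0,1],
\]
with $\gamma\ge0$ and $\delta_0>0$, as in \citet{XL25}. The samples are numbered so that $\hx_i\in\cN$ exactly when $i>m$. Their regularity assumption is the following.

\begin{assumption}\label{ass:region}
\emph{(i) Projection:} for each $i$, the minimum $d_i=\min_{x\in\partial\cN}\DX(\hx_i,x)$ is attained at a point $\hx_i^p$.
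\emph{(ii) Vicinity:} for each $x\in\partial\cN$ and $r>0$, some $x'\in\mathcal X\setminus\cN$ satisfies $\DX(x',x)\le r$.
\end{assumption}

Since $\cN$ is closed, $\hx_i^p\in\cN$. The identity discussed in the introduction is
\begin{equation}\label{cross}
d_i=e_i:=\inf\{\DX(\hx_i,x):x\in\mathcal X,\ \one_{\cN}(x)\ne\one_{\cN}(\hx_i)\},\qquad i=1,\dots,N.\tag{C}
\end{equation}

Call $v\in[0,1]^N$ \emph{admissible} if its mean $\bar v=\frac1N\sum_iv_i$ lies in $\cN_\omega$, and put
\[
c(v)=\frac1N\Big(\sum_{i\le m}v_id_i+\sum_{i>m}(1-v_i)d_i\Big),\qquad
\dmin=\min_{v\text{ admissible}}c(v).
\]
The feasibility condition of \citet[Proposition~1]{XL25} reads
\begin{equation}\label{feas}
\delta_0>\dmin,\qquad\text{or}\qquad \delta_0=\dmin\ \text{ and }\ \frac{N-m}{N}\le\omega_2 .
\end{equation}
Their polytope $\mathcal V$ consists of the pairs $(p,\delta)$ for which some $\varepsilon$ satisfies
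\begin{equation}\label{V}
\begin{gathered}
\frac1\varepsilon\in\cN_\omega,\qquad 0\le p_i\le\frac\varepsilon N\quad(i=1,\dots,N),\qquad\sum_{i=1}^Np_i=1,\\
\delta=\varepsilon\Big(\delta_0-\frac1N\sum_{i>m}d_i\Big)-\sum_{i\le m}p_id_i+\sum_{i>m}p_id_i .
\end{gathered}
\end{equation}
Let $\cU$ be the resulting union in \eqref{union}. Let $\K$ be the set of laws of $Y$ given $X\in\cN$, as $\Q$ ranges over the distributions allowed in \eqref{joint}.

\begin{assumption}\label{ass:risk}
The functional $\rho$ is law-invariant, so that $F_\alpha(\mu)=\rho_\mu[\ell(Y,\alpha)]$ is a function of the law $\mu$ of $Y$. Each $F_\alpha$ is OT-continuous: $\W(\mu_n,\mu)\to0$ implies $F_\alpha(\mu_n)\to F_\alpha(\mu)$.
\end{assumption}

\subsection{The Union-Ball Theorem via Selections}
We now replace the covariate by one binary variable.

\begin{definition}[Selection]
A selection is a random triple $(J,Z,Y)$ in $\{1,\dots,N\}\times\{0,1\}\times\mathcal Y$ with $J$ uniform and $\Pr(Z=1)\in\cN_\omega$. Its \emph{output} is the law of $Y$ given $Z=1$. Its \emph{rates} are $v_i=\Pr(Z=1\mid J=i)$, and its \emph{cost} is
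\[
\E\big[d_J\,|Z-\one_{\{J>m\}}|+\DY(\hy_J,Y)\big]=c(v)+\E\,\DY(\hy_J,Y).
\]
\end{definition}

The cost is linear in the law of the triple, and bounding it describes the entire union.

\begin{lemma}\label{lem:U}
The set $\cU$ consists of the outputs of the selections of cost at most $\delta_0$.
\end{lemma}

The next proposition contains all that we need to know about $\K$. Its last two parts correspond to the two alternatives in \eqref{feas}.

\begin{proposition}\label{prop:K}
Suppose that Assumption~\ref{ass:region} and \eqref{cross} hold.
\begin{itemize}
\item[(i)] $\K\subset\cU$.
\item[(ii)] If $\delta_0>\dmin$, there is a distribution $\nu$ on $\{\hy_1,\dots,\hy_N\}$ such that $(1-\lambda)\mu+\lambda\nu\in\K$ for all $\mu\in\cU$ and $\lambda\in(0,1]$.
\item[(iii)] If $\delta_0=\dmin$ and $(N-m)/N\le\omega_2$, then $\K=\cU$.
\end{itemize}
\end{proposition}

Letting $\lambda$ tend to zero gives the main result.

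\begin{theorem}[Xie and Li]\label{thm:main}
Suppose that Assumptions~\ref{ass:region} and~\ref{ass:risk}, the identity \eqref{cross} and the feasibility condition \eqref{feas} hold. Then
\begin{equation}\label{equal}
\sup_{\mu\in\K}F_\alpha(\mu)=\sup_{\mu\in\cU}F_\alpha(\mu)\qquad\text{for every }\alpha\in\mathcal A .
\end{equation}
In particular, problems \eqref{joint} and \eqref{union} have the same value and the same minimizers.
\end{theorem}

Eliminating the covariate also gives their companion theorem on the partial mass transport model of \citet{EM22}. Let $\Delta$ be the set of probability vectors with all $p_i\le1/(N\omega_1)$. That model allows the distributions $\Q$ with $\Q(X\in\cN)=1$ that lie in $\mathbb B_{\delta_0}(\sum_ip_i\mathrm I_{(\hx_i,\hy_i)})$ for some $p\in\Delta$.

\begin{theorem}[Xie and Li]\label{thm:partial}
Under Assumption~\ref{ass:region} and \eqref{cross}, the $Y$-marginals of these distributions form the set
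\[
\bigcup_{p\in\Delta}\mathbb B_{\delta_0-\sum_{i\le m}p_id_i}\Big(\sum_{i=1}^Np_i\mathrm I_{\hy_i}\Big).
\]
\end{theorem}

\section{Scope of the Union-Ball Reformulation}\label{sec:scope}
This section examines the hypotheses. Nothing in it is used to prove the results above.

\subsection{Covariate Costs and the Crossing Identity}
Assumption~\ref{ass:region} does not imply \eqref{cross}, even for a metric on the line.

\begin{example}
Let $\mathcal X=\mathcal Y=\R$, $\DX(x,x')=|x-x'|+2\big||x|-|x'|\big|$ and $\DY(y,y')=|y-y'|$. For $x_0=2$ and $\gamma=3$ we have $\cN=[1,3]$. Take the single sample $(-2,0)$, with $\cN_\omega=\{1\}$ and $\delta_0=6$. Assumption~\ref{ass:region} holds and $\dmin=d_1=5$, whereas $e_1=\DX(-2,2)=4$. The largest mean over $\cU=\mathbb B_1(\mathrm I_0)$ is $1$. But $\mathrm I_{(2,2)}$ is feasible in \eqref{joint} and has conditional mean $2$.
\end{example}

\begin{remark}\label{rem:general}
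For $\delta_0>\dmin$, our proof uses the geometry only through formula \eqref{inf} below, which holds by definition with $e_i$ in place of $d_i$. Thus, if $\mathcal V$ and $\dmin$ are built from the $e_i$, equality \eqref{equal} holds under Assumption~\ref{ass:risk} whenever $\delta_0>\dmin$, for any Borel region $\emptyset\ne\cN\ne\mathcal X$. It also holds in the second case of \eqref{feas}, provided that the infima $e_1,\dots,e_m$ are attained.
\end{remark}

The identity is automatic in the usual setting and necessary in general.

\begin{proposition}\label{prop:cross}
Suppose that Assumption~\ref{ass:region} holds.
\begin{itemize}
\item[(i)] If $\mathcal X\subset\R^n$ is convex and $\DX(x,x')=\|x-x'\|^q$ for some norm and some $q>0$, then \eqref{cross} holds.
\item[(ii)] Suppose that \eqref{cross} fails. Let $\mathcal Y=\R$, $\DY(y,y')=|y-y'|$ and $F_\alpha(\mu)=\E_\mu Y$. Then there are outcomes $\hy_i$, an interval $\cN_\omega$ and a radius $\delta_0>\dmin$ for which \eqref{equal} fails.
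\end{itemize}
\end{proposition}

\subsection{Risk Functionals without OT-Continuity}
To apply their theorem, \citet{XL25} verify OT-continuity for five families of risk functionals, in four cases through uniform integrability. Proposition~\ref{prop:K}(ii) makes this unnecessary, because it approaches each $\mu\in\cU$ along a line segment.

\begin{proposition}\label{prop:concave}
In Theorem~\ref{thm:main}, OT-continuity may be dropped if $F_\alpha$ is finite on $\cU$ and is either
\begin{itemize}
\item[(i)] concave in the distribution, or
\item[(ii)] a shortfall risk $F_\alpha(\mu)=\inf\{\kappa:\E_\mu\,u(-Y^\top\alpha-\kappa)\le l\}$, where $u$ is increasing and the expectations are finite for $\mu\in\cU$.
\end{itemize}
\end{proposition}

Part~(i) covers their other four families. For a scalar variable $L$ and $q\ge1$, the expressions $\E\,\ell(L)$, $\inf_t\E\,\ell(L,t)$ and $\inf_t\{t+(\E\,\ell^q(L,t))^{1/q}\}$ are infima of concave functions of the distribution. A distortion functional $\int(\one_{\{z\ge0\}}-h(G(z)))\,dz$ with convex $h$ is concave in the distribution function $G$ of the loss.

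\section*{Supplement: Technical Appendices}
\subsection*{EC.1. Transport from a Finitely Supported Distribution}
We use two general facts. Every Borel probability measure on a Polish space is tight. Any two such measures have an optimal coupling for a nonnegative continuous cost $\mathbb D$ \citep[Theorem~4.1]{V09}. Consequently, for a probability vector $p$,
\begin{equation}\label{index}
\W\Big(\sum_{i=1}^Np_i\mathrm I_{\xi_i},\mu\Big)=\min\big\{\E\,\mathbb D(\xi_J,\xi):J\sim p,\ \xi\sim\mu\big\}.
\end{equation}
Indeed, every coupling is obtained by drawing $J$ and then drawing $\xi$ from its conditional law given the first coordinate $\xi_J$. The points $\xi_i$ need not be distinct.

\subsection*{EC.2. Main Proofs}
\subsection*{EC.2.1. Proofs of Section~\ref{sec:main}}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:U}}]
With $v=Np/\varepsilon$, the constraints \eqref{V} say that $v$ is admissible, $\varepsilon=1/\bar v$, and $c(v)+\bar v\delta=\delta_0$. Hence $\mu\in\cU$ if and only if
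\[
c(v)+\bar v\,\W\Big(\sum_{i=1}^N\frac{v_i}{N\bar v}\,\mathrm I_{\hy_i},\mu\Big)\le\delta_0
\]
for some admissible $v$. The left side is the minimum cost of a selection with rates $v$ and output $\mu$. To see this, apply \eqref{index} conditionally on $Z=1$, an event of probability $\bar v$ on which $J$ has law $v/(N\bar v)$. On $Z=0$, the choice $Y=\hy_J$ adds nothing to the cost.
\end{proof}

\begin{proof}[{\bf Proof of Proposition~\ref{prop:K}}]
By \eqref{index}, $\K$ consists of the outputs of those selections that can be completed by a random covariate $X$ with
\begin{equation}\label{lift}
\one_{\cN}(X)=Z,\qquad \E\big[\DX(\hx_J,X)+\DY(\hy_J,Y)\big]\le\delta_0 .
\end{equation}
By \eqref{cross}, for every $i$ and $z\in\{0,1\}$,
\begin{equation}\label{inf}
\inf\{\DX(\hx_i,x):\one_{\cN}(x)=z\}=d_i\,|z-\one_{\{i>m\}}| .
\end{equation}

(i) By \eqref{inf}, the expectation in \eqref{lift} is at least the cost of the selection. Apply Lemma~\ref{lem:U}.

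(ii) Fix a selection whose rates $v^0$ attain $\dmin$ and in which $Y=\hy_J$. It costs $\dmin$; let $\nu$ be its output. Let $\mu\in\cU$ be the output of a selection with rates $v$ and cost at most $\delta_0$. Mix the laws of these two selections, giving weight $t\in(0,1]$ to the fixed one. The result is a selection $(J,Z,Y)$ of cost at most $\delta_0-\eta$, where $\eta=t(\delta_0-\dmin)>0$. Its output is
\[
(1-\lambda)\mu+\lambda\nu,\qquad\lambda=\frac{t\bar v^0}{(1-t)\bar v+t\bar v^0},
\]
and $\lambda$ runs through $(0,1]$ as $t$ does. For each pair $(i,z)$, choose a point $x_{i,z}$ that achieves \eqref{inf} to within $\eta$. Then $X=x_{J,Z}$ satisfies \eqref{lift}.

(iii) The vector $(\one_{\{i>m\}})_i$ has $c=0<\delta_0=\dmin$, so it is not admissible. Hence $(N-m)/N<\omega_1$. Take a selection with rates $v$ and cost at most $\delta_0$, and put
\[
a=\sum_{i\le m}v_i,\qquad b=\sum_{i>m}(1-v_i).
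\]
Then $a-b=N\bar v-(N-m)>0$. Set $v_i'=(1-b/a)v_i$ for $i\le m$ and $v_i'=1$ for $i>m$. This vector has the same mean as $v$, so
\[
\delta_0=\dmin\le c(v')\le(1-b/a)\,c(v)\le(1-b/a)\,\delta_0 .
\]
Thus $b=0$, which means that the event $\{J>m,\,Z=0\}$ is null. For all other pairs $(i,z)$, the infimum \eqref{inf} is attained, at $\hx_i$ or at $\hx_i^p$. Taking $X$ to be this minimizer gives \eqref{lift}. By Lemma~\ref{lem:U}, $\cU\subset\K$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}}]
By Proposition~\ref{prop:K}(i) and~(iii), it remains to prove $F_\alpha(\mu)\le\sup_{\K}F_\alpha$ for $\mu\in\cU$ when $\delta_0>\dmin$. Take $\nu$ from part~(ii). If $\mu$ has compact support, then $\W(\nu,\mu)<\infty$, and leaving the mass $(1-\lambda)\mu$ in place gives
\[
\W\big((1-\lambda)\mu+\lambda\nu,\mu\big)\le\lambda\W(\nu,\mu)\to0\qquad(\lambda\downarrow0).
\]
These mixtures lie in $\K$, so OT-continuity gives the required bound.

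In general, let $\mu$ be the output of a selection $(J,Z,Y)$ of cost at most $\delta_0$. Choose increasing compact sets $L_n$ with $\Pr(Y\notin L_n)\to0$, and replace $Y$ by $\hy_J$ whenever $Y\notin L_n$. The cost does not increase, so the new outputs $\mu_n$ lie in $\cU$. They have compact support, and by dominated convergence
\[
\W(\mu_n,\mu)\le\E\big[\DY(\hy_J,Y)\one_{\{Y\notin L_n\}}\mid Z=1\big]\to0 .
\]
Hence $F_\alpha(\mu)=\lim_nF_\alpha(\mu_n)\le\sup_{\K}F_\alpha$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:partial}}]
Fix $p\in\Delta$. By \eqref{index}, $\mu$ is an allowed marginal for this $p$ exactly when there are $J\sim p$, $Y\sim\mu$ and $X\in\cN$ with $\E[\DX(\hx_J,X)+\DY(\hy_J,Y)]\le\delta_0$. By \eqref{inf}, the least value of the first term is $d_J\one_{\{J\le m\}}$, attained at $\hx_J^p$ or $\hx_J$. By \eqref{index} again, the condition becomes $\sum_{i\le m}p_id_i+\W(\sum_ip_i\mathrm I_{\hy_i},\mu)\le\delta_0$.
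\end{proof}

\subsection*{EC.2.2. Proofs of Section~\ref{sec:scope}}

\begin{proof}[{\bf Proof of Proposition~\ref{prop:cross}}]
(i) The segment from $\hx_i$ to any point on the other side meets $\partial\cN$, so $e_i\ge d_i$. For $i\le m$, the reverse inequality holds because $\hx_i^p\in\cN$. For $i>m$, it holds because the vicinity condition supplies points outside $\cN$ that converge to $\hx_i^p$.

(ii) Suppose that $d_j\ne e_j$. Both $\cN$ and its complement are nonempty, so we can choose $M$ larger than every $d_i$ and $e_i$. Put $\hy_j=0$. For $i\ne j$, put $\hy_i=M$ if $i>m$ and $\hy_i=-M$ otherwise. Let $k$ be the number of outcomes equal to $M$, and take $\cN_\omega=\{(k+\frac12)/N\}$ and $\delta_0=M$. Then $c(v)<\delta_0$ for all $v$, whether $c$ is built from the $d_i$ or from the $e_i$.

For the cost $|y-y'|$, the largest mean in a ball is the mean of its center plus its radius. The substitution in the proof of Lemma~\ref{lem:U} therefore gives
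\[
\sup_{\mu\in\cU}\E_\mu Y
=\max_{\substack{v\in[0,1]^N\\ \sum_iv_i=k+1/2}}\frac{\sum_iv_i\hy_i+NM-Nc(v)}{k+\frac12}
=\frac{(k+N)M-d_j/2}{k+\frac12}.
\]
For the last equality, note that the coefficient of $v_i$ in the numerator is at least $M$ if $\hy_i=M$, lies in $(-M,M)$ if $i=j$, and is at most $-M$ otherwise. The maximizer thus has $v_i=1$, $\frac12$ and $0$, respectively. By Remark~\ref{rem:general}, $\sup_{\mu\in\K}\E_\mu Y$ is the same expression with $e_j$ in place of $d_j$. The two values differ.
\end{proof}

\begin{proof}[{\bf Proof of Proposition~\ref{prop:concave}}]
Again only the case $\delta_0>\dmin$ needs an argument. Let $\mu\in\cU$ and $\mu_\lambda=(1-\lambda)\mu+\lambda\nu\in\K$. In case~(i),
\[
F_\alpha(\mu_\lambda)\ge(1-\lambda)F_\alpha(\mu)+\lambda F_\alpha(\nu)\to F_\alpha(\mu)\qquad(\lambda\downarrow0).
\]
In case~(ii), let $\kappa<F_\alpha(\mu)$. Then $\E_\mu\,u(-Y^\top\alpha-\kappa)>l$, and this inequality persists under $\mu_\lambda$ for small $\lambda$. Since $u$ is increasing, $F_\alpha(\mu_\lambda)\ge\kappa$. In both cases $\sup_{\K}F_\alpha\ge F_\alpha(\mu)$.
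\end{proof}

\subsection*{EC.3. Comparison with the Proof of \citet{XL25}}
The first three proofs of Section~EC.2.1 establish Theorem~\ref{thm:main} without using any result of \citet{XL25}. They differ from the original argument as follows.
\begin{itemize}
\item[(i)] The original first proves that $\K$ is a union of closed balls over one part of $\mathcal V$ and open balls over the rest. Each inclusion splits the transport into four blocks and tracks strictly positive margins for the mass leaving $\cN$. This is also where \eqref{cross} is used, when every crossing is charged at least $d_i$. We neither prove nor need that exact description, and formula \eqref{inf} replaces its estimates.
\item[(ii)] The original then treats balls of positive radius by density of open balls. For balls of zero radius it uses convexity of $\mathcal V$ and the proof of the feasibility proposition. Here one mixture, with one fixed $\nu$, treats all of $\cU$. Our final truncation serves only to ensure $\W(\nu,\mu)<\infty$, and can be omitted when $\DY$ is a power of a metric.
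\item[(iii)] At the minimal radius, the original excludes outgoing mass by an exchange argument with two subcases. Scaling all incoming mass by the same factor reduces this to one inequality.
\end{itemize}

\end{document}
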